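\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{tcolorbox}
\usepackage[colorlinks]{hyperref}
\tcbset{theorembox/.style={colback=gray!10, colframe=gray!40, boxrule=0.5pt}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}

\title{\textbf{A Short Proof of the Complete Decomposition of Stochastic Differential Equations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Duffield's decomposition of stochastic differential equations with given marginals. An integral along a line segment takes the place of the Helmholtz theorem, and the proof holds in every dimension with no growth condition on the drift or diffusion.
\end{abstract}

\section{Introduction}

In sampling and generative modelling, a stochastic differential equation (SDE) is often chosen only for its marginal densities $p(x,t)$. These do not determine the equation, so it is useful to know all the equations that produce them. Duffield~\cite{duffield} described them by a scalar field $\phi$, a diffusion matrix $D$ and a skew-symmetric matrix $Q$.

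The difficult direction is to find $\phi$ and $Q$ for a given SDE. In~\cite{duffield} this is done by assuming bounded coefficients, so that the probability current decays, and then citing the $d$-dimensional Helmholtz theorem and its skew-symmetric potential. A separate argument constructs $\phi$ a second time, from $p$ alone.

In this paper we construct $\phi$ first, and the Helmholtz theorem is then unnecessary. The proof has two steps, each checked by the fundamental theorem of calculus along a ray:
\begin{itemize}
\item $\phi p$ is the Newtonian potential of $\partial_t p$;
\item $Qp=vx^\top-xv^\top$, where $v(x)$ is a weighted integral of the remaining current over the segment from $0$ to $x$.
\end{itemize}
The current is only integrated over bounded segments, so its behaviour at infinity plays no part. Theorem~\ref{thm:decomp} is the decomposition, and Theorem~\ref{thm:unique} identifies our $\phi$ with the unique scalar field of~\cite{duffield}.

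\section{A Short Proof of the Decomposition}\label{sec:main}

Consider an SDE on $\mathbb{R}^d$, $d\ge1$, with $D$ symmetric positive-semidefinite,
\begin{equation}\label{eq:sde}
dx=b(x,t)\,dt+\sqrt{2D(x,t)}\,dw.
\end{equation}
As in the proof in~\cite{duffield}, to say that~\eqref{eq:sde} \emph{has marginals $p$} means that $p$ solves the Fokker--Planck equation
\begin{equation}\label{eq:fp}
\partial_tp=-\nabla\cdot J,\qquad J=bp-\nabla\cdot[Dp].
\end{equation}
At each time, $p$ is a positive $C^2$ density, and $|\partial_tp|\le C(1+|x|)^{-d-\varepsilon}$ for some $C,\varepsilon>0$ that may depend on $t$. Spatial derivatives are taken in the sense of distributions. The fields $b$, $\phi$, $\nabla\phi$, $D$, $\nabla\cdot D$, $Q$ and $\nabla\cdot Q$ are understood to be locally bounded in $x$. Appendix~\ref{app:assumptions} discusses these conventions and shows that local integrability is enough.

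\begin{tcolorbox}[theorembox]
\begin{theorem}[Duffield~\cite{duffield}]\label{thm:decomp}
The SDE~\eqref{eq:sde} has marginals $p$ if and only if there are a scalar field $\phi(x,t)$ and a skew-symmetric matrix field $Q(x,t)$ such that
\begin{align}
b&=\phi\nabla\log p+\nabla\phi+[D+Q]\nabla\log p+\nabla\cdot[D+Q],\label{eq:decomp}\\
\partial_tp&=-\Delta[\phi p].\label{eq:poisson}
\end{align}
\end{theorem}
\end{tcolorbox}

Fix $t$ and change unknowns to $u=\phi p$ and $A=Qp$, which is reversible because $p>0$. On multiplying~\eqref{eq:decomp} by $p$ and using the product rule, the two equations become
\begin{equation}\label{eq:goal}
J=\nabla u+\nabla\cdot A,\qquad \Delta u=f,\qquad\text{where } f:=-\partial_tp.
\end{equation}

\begin{proof}[Proof: decomposition $\implies$ marginals]
Skew-symmetry gives $\sum_{i,j}\partial_i\partial_jA_{ij}=0$. Hence $\nabla\cdot J=\Delta u=f$, which is~\eqref{eq:fp}.
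\end{proof}

\begin{proof}[Proof: marginals $\implies$ decomposition]
We are given $\nabla\cdot J=f$. If $d=1$, take $u(x)=\int_0^xJ$ and $A=0$. Now let $d\ge2$.

\medskip\noindent\emph{Step 1: the scalar field.}
Let $\sigma$ be the area of the unit sphere. Put $N(z)=|z|^{2-d}/((2-d)\sigma)$ for $d\ge3$ and $N(z)=(\log|z|)/\sigma$ for $d=2$, so that $\nabla N(z)=z/(\sigma|z|^d)$. Set
\begin{equation}\label{eq:u}
u=N*f.
\end{equation}
Both $N$ and $\nabla N$ are locally integrable and grow at most logarithmically, so the bound on $f$ makes $u$ and $\nabla u=(\nabla N)*f$ locally bounded. For a test function $\psi$, Fubini's theorem and polar coordinates $x=y+r\theta$ give
\[
\int\nabla u\cdot\nabla\psi\,dx
=\int f(y)\,\frac1\sigma\int_{|\theta|=1}\int_0^\infty\frac{d}{dr}\psi(y+r\theta)\,dr\,d\theta\,dy
=-\int f\psi\,dy.
\]
Thus $\Delta u=f$, and $c:=J-\nabla u$ is locally bounded and divergence-free.

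\medskip\noindent\emph{Step 2: the skew-symmetric field.}
Define the locally bounded fields
\begin{equation}\label{eq:A}
v(x)=\int_0^1s^{d-2}c(sx)\,ds,\qquad A=vx^\top-xv^\top.
\end{equation}
The product rule applied to $\sum_j\partial_j(v_ix_j-x_iv_j)$ gives
\begin{equation}\label{eq:divA}
\nabla\cdot A=(x\cdot\nabla)v+(d-1)v-x\,(\nabla\cdot v).
\end{equation}
The last term vanishes, because each field $x\mapsto c(sx)$ is divergence-free. Therefore\footnote{These derivatives in $\lambda$ need no smoothness of $c$. For locally integrable $g$ and a test function $\psi$, the pairing $\int g(\lambda x)\psi(x)\,dx=\lambda^{-d}\int g(y)\psi(y/\lambda)\,dy$ is smooth in $\lambda>0$, and its derivative at $1$ is $-\int g\,\nabla\cdot(y\psi)\,dy=\langle(x\cdot\nabla)g,\psi\rangle$. Take $g=v$ for the first equality, and use continuity of the pairing with $g=c$ for the last.}
\[
\nabla\cdot A(x)
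=\frac{d}{d\lambda}\Big|_{\lambda=1}\lambda^{d-1}v(\lambda x)
=\frac{d}{d\lambda}\Big|_{\lambda=1}\int_0^\lambda s^{d-2}c(sx)\,ds
=c(x).
\]
This proves~\eqref{eq:goal}.
\end{proof}

The proof of Theorem~\ref{thm:decomp} is complete. Since~\eqref{eq:u} involves only $p$, the companion theorem of~\cite{duffield}, proved there for $d\ge3$, needs no further construction.

\begin{tcolorbox}[theorembox]
\begin{theorem}[Duffield~\cite{duffield}]\label{thm:unique}
Let $d\ge3$. Exactly one solution $\phi$ of~\eqref{eq:poisson} satisfies $\phi p\to0$ as $|x|\to\infty$. It can be used in~\eqref{eq:decomp} for every SDE with marginals $p$.
\end{theorem}
\end{tcolorbox}

\begin{proof}[Proof: Existence]
Only the decay of~\eqref{eq:u} remains to be checked. For any $R>0$,
\[
|u(x)|\le\sup_{|z|\le R}|f(x-z)|\int_{|z|\le R}|N(z)|\,dz+\frac{R^{2-d}}{(d-2)\sigma}\|f\|_{L^1}.
\]
Let $|x|\to\infty$ and then $R\to\infty$.
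\end{proof}

\begin{proof}[Proof: Uniqueness]
We argue as in~\cite{duffield}. Two choices of $\phi p$ differ by a harmonic function that vanishes at infinity, and this is zero by Liouville's theorem.
\end{proof}

\section{Related Work}

Theorems~\ref{thm:decomp} and~\ref{thm:unique}, and the reduction to~\eqref{eq:goal}, are due to Duffield~\cite{duffield}. The stationary case is the complete recipe of Ma, Chen and Fox~\cite{ma}, who construct $Q$ by a Fourier transform under an integrability assumption. Da Costa and Pavliotis~\cite{dacosta} treat that case through a Helmholtz decomposition.

The proof in~\cite{duffield} relies on the Helmholtz theorem for decaying fields, quoted from Gl\"otzl and Richters~\cite{glotzl}. The shortest proof of that theorem known to us solves the $d$ Poisson equations $\Delta V_i=J_i$ and takes $u=\nabla\cdot V$ and $A_{ij}=\partial_jV_i-\partial_iV_j$. Giorgini~\cite{giorgini} writes out such an argument for stationary diffusions. Our proof solves one scalar Poisson equation, the one in the statement, which~\cite{duffield} solves in any case for Theorem~\ref{thm:unique}. The vector Poisson problem and the decay estimate on $J$ are both removed.

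The closest precedent for our approach is the work of Barp, Takao, Betancourt, Arnaudon and Girolami~\cite{barp}. They derive the stationary recipe on manifolds from the Poincar\'e lemma and de Rham cohomology, and observe that the integrability assumption of~\cite{ma} is unnecessary.

Both of our formulas are classical. Equation~\eqref{eq:u} is the Newtonian potential~\cite{folland}. Equation~\eqref{eq:A} is the homotopy operator from the usual proof of the Poincar\'e lemma~\cite{spivak}, written in matrix form for $(d-1)$-forms; in electromagnetism it is called the Poincar\'e gauge. Subtracting a gradient to leave a divergence-free field is also standard. Our contribution is to combine these into a direct proof of the time-dependent theorem for coefficients of arbitrary growth.

\section{Some Corollaries}

In this section $d\ge2$, and $a\wedge x$ stands for $ax^\top-xa^\top$.

\subsection{An Explicit Stationary Recipe}\label{sec:stationary}

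For an autonomous SDE with stationary density $\pi$ we have $f=0$, so $u=0$. Step 2 alone then proves the recipe of~\cite{ma}, with
\[
Q(x)=\frac1{\pi(x)}\int_0^1s^{d-2}J(sx)\wedge x\,ds,\qquad J=b\pi-\nabla\cdot[D\pi].
\]
For example, let $\pi$ be the standard Gaussian density, $D=0$ and $b(x)=Kx/\pi(x)$, where $K\ne0$ is a constant skew-symmetric matrix. The flow rotates each sphere about the origin and so preserves $\pi$. Its current $J=Kx$ is unbounded, so the decay argument of~\cite{duffield} does not apply. The formula gives $Q=(Kx)\wedge x/(d\,\pi(x))$.

\subsection{Two SDEs with the Same Marginals}

Suppose the coefficients $(b_0,D_0)$ give marginals $p$, with current $J_0$. Then $(b,D)$ give the same marginals exactly when $\nabla\cdot(J-J_0)=0$. By Step 2 with $c=J-J_0$, this is equivalent to
\[
b=b_0+[D-D_0+Q]\nabla\log p+\nabla\cdot[D-D_0+Q]
\]
for some skew-symmetric $Q$. This matching formula of~\cite[Section 4.2]{duffield} therefore needs neither a Poisson equation nor any decay assumption.

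\subsection{A Rank-Two Normal Form}

By~\eqref{eq:A}, we may always take $Q=q\wedge x$ with $q=v/p$ locally bounded. Matrices of rank at most two are thus enough for completeness.

Given $b$, $D$, $p$ and $\phi$, a matrix $Q$ of this form is unique almost everywhere. Indeed, two choices of $Qp$ differ by some $B=a\wedge x$, with $a$ locally bounded and $\nabla\cdot B=0$. Since $x\wedge x=0$, identity~\eqref{eq:divA} gives
\[
0=(\nabla\cdot B)\wedge x=(x\cdot\nabla)B+(d-2)B.
\]
So the distribution $\lambda^{d-2}B(\lambda x)$ does not depend on $\lambda>0$. It is $O(\lambda^{d-1})$ on bounded sets as $\lambda\to0$, and hence $B=0$.

\section{Discussion}

Each step of the proof establishes something that the decomposition itself asserts. Step 1 solves~\eqref{eq:poisson}, and Step 2 is the stationary case of Section~\ref{sec:stationary}. Decay enters only in Step 1, and only for $\partial_tp$.

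Theorem~\ref{thm:decomp} makes no claim about the size of $Q$, and our choice need not be the best one for computation. It depends on the origin, can grow quickly where $p$ is small, and is in general no smoother than $c$. On the other hand, once $c$ is known, $Q$ can be evaluated by a one-dimensional quadrature whatever the dimension.

\appendix

\section{Notation}

\begin{itemize}
\item The operators $\nabla$, $\nabla\cdot$ and $\Delta$ act on $x$. For a matrix field, $[\nabla\cdot M]_i=\sum_j\partial_jM_{ij}$.
\item The product rule used for~\eqref{eq:goal} is $\nabla\cdot[Mg]=M\nabla g+g\,\nabla\cdot M$. It holds whenever $M$ and $\nabla\cdot M$ are locally integrable and $g\in C^1$, in particular for $g=p$ and $g=1/p$.
\item Test functions are smooth with compact support, and $(N*f)(x)=\int N(x-y)f(y)\,dy$.
\item All fields are Borel. Formulas~\eqref{eq:u} and~\eqref{eq:A} preserve joint measurability in $(x,t)$.
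\end{itemize}

\section{Assumptions}\label{app:assumptions}

The proofs in Section~\ref{sec:main} do not depend on the following remarks.

\paragraph{Rougher fields.}
Our bound on $\partial_tp$ is the decay assumption of~\cite{duffield} together with boundedness, which is also used there (Appendix D.2). At each fixed time, Theorem~\ref{thm:decomp} remains true if local boundedness is replaced by local integrability throughout, including for $\partial_tp$. Step 1 is unchanged and gives a locally integrable $c$. Since $d\ge2$, Fubini's theorem shows that $|c(y)|/|y-x_0|$ is locally integrable for almost every $x_0$. Take such a point as the origin. Then
\[
\int_{|x|\le R}\int_0^1s^{d-2}|c(sx)|\,ds\,dx
=\int_0^1s^{-2}\int_{|y|\le sR}|c(y)|\,dy\,ds
\le R\int_{|y|\le R}\frac{|c(y)|}{|y|}\,dy<\infty,
\]
and the computation in Step 2 applies as written.

\paragraph{Smoother fields.}
If $J$ and $f$ are $C^1$ in $x$, then~\eqref{eq:goal} holds classically. Near any point, use a cutoff to split $f$ into a compactly supported $C^1$ part and a part that vanishes near the point. The potential of the first is $C^2$, since one derivative can be put on each factor of the convolution. The potential of the second is smooth near the point. Hence $u\in C^2$ and $c,v,A\in C^1$.

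\paragraph{The Fokker--Planck equation and the process.}
Suppose $b$, $D$, $p$ and $\partial_tp$ are locally bounded jointly in $(x,t)$. If a solution of~\eqref{eq:sde} has densities $p$, then It\^o's formula gives~\eqref{eq:fp} for almost every $t$, and for every $t$ if these fields are continuous. Theorem~\ref{thm:decomp} applies at each such time.

For the converse, the superposition principle~\cite[Theorem 2.5]{trevisan} states that a weakly continuous probability solution of~\eqref{eq:fp} with $\int_0^T\!\int(|b|+|D|)\,p\,dx\,dt<\infty$ is the family of marginals of a solution to the martingale problem for~\eqref{eq:sde}. This covers bounded coefficients. Under uniqueness in law, every solution started from $p(\cdot,0)$ then has densities $p$.

Some condition of this kind is needed to pass from the equation to the process, here as in~\cite{duffield}. Take $d=2$, $p=\pi$ the standard Gaussian density, $\phi=0$, $D=0$ and $Q_{12}=x_2/\pi(x)$. Then $b=(1/\pi(x),0)^\top$, and every trajectory explodes in finite time.

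\paragraph{Theorem~\ref{thm:unique} in low dimensions.}
For $d=2$ the theorem holds provided $\int\partial_tp\,dx=0$. In that case
\[
u(x)=\frac1\sigma\int f(y)\log\frac{|x-y|}{|x|}\,dy.
\]
As $|x|\to\infty$, the integral over $|y|\le|x|/2$ tends to zero by dominated convergence, and the substitution $y=|x|\eta$ shows that the rest is $O(|x|^{-\varepsilon})$.

For $d=1$ existence can fail. If $p(x,t)=G'(x-t)$ with $G$ the standard Gaussian distribution function, then~\eqref{eq:poisson} forces $\phi p$ to be $G(x-t)$ plus an affine function of $x$. No such function vanishes at both ends of the line.

\end{document}
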